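\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\G{\overline G}

\begin{document}

\centerline{\bf ON UNIVERSAL ATTRACTION TO THE PARETO DISTRIBUTION}
\centerline{\bf UNDER ITERATION OF ITS CHARACTERIZATIONS}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Pareto law is reproduced by suitable powers of the ratios of consecutive order statistics in a sample of size $k$. We iterate this operation, choosing the ratio with prescribed probabilities. Every absolutely continuous law is attracted to a Pareto law, without norming or tail conditions, if and only if the top ratio has probability less than $1/k$. Convergence is then geometric in total variation. When the top ratio is not used, we find the exact rate and a universal correction term. When it is used alone, we find which continuous laws are attracted.
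\end{abstract}

\section{Introduction}

Denote by $\cal P$ the set of Pareto distribution functions (d.f.'s)
$$P_\lambda(x)=1-x^{-\lambda},\qquad x\ge1,\quad \lambda>0 .$$
Fix $k\ge2$, and let $X_{(1,k)}\le\dots\le X_{(k,k)}$ be an ordered sample from a d.f. $F$ on $[1,\infty)$. If $F\in\cal P$, then by R\'enyi's representation \cite{Ren} each of the variables
$$W_m=\bigl(X_{(k-m+1,k)}/X_{(k-m,k)}\bigr)^m,\qquad m=1,\dots,k-1,$$
again has the d.f. $F$. Ahsanullah \cite{Ahs} proved the converse, on the logarithmic scale, under an ageing assumption. For $m=1$ and continuous $F$ that assumption is unnecessary, see \cite{PR}, \cite{Ros}, \cite{LR}. Volkova \cite{Vol} built goodness-of-fit tests which compare the law of $W_1$ with $F$. The case $k=2$ is treated in \cite{OJM}, and \cite{Nik} surveys such tests.

These characterizations identify the fixed points of a transformation of distributions. For the normal law much more is true: the fixed point in P\'olya's characterization \cite{Pol} attracts all centered laws with finite variance, by the central limit theorem. In this paper we obtain the corresponding limit theorem for the Pareto law.

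Take weights $p_1,\dots,p_{k-1}\ge0$ with sum 1 and put
$$TF(x)=\sum_{m=1}^{k-1}p_m\,\P(W_m\le x).$$
Thus we split the data into blocks of size $k$ and replace each block by one of its ratios $W_m$, chosen with probability $p_m$. After $n$ rounds the data have the d.f. $T^nF$. The choice $p_m=1$ corresponds to Ahsanullah's characterization, and $p_1=1$ to that of \cite{Vol}. For $k=2$ the logarithmic form of $T$ is the map $Y\mapsto|Y-Y'|$. Its long-time behaviour is discussed in \cite{Teo}, and its fixed points in \cite{PR}, \cite{LN}. We know of no earlier convergence theorem for $k\ge3$.

We say that $F$ is \emph{attracted} if $T^nF$ converges weakly to some $P_\lambda$. Let $s(F)$ be the mass of the singular part of $F$, atoms included, and let $d_{TV}$ be the total variation distance. Our main result is the following.

\begin{theorem}\label{main}
All absolutely continuous d.f.'s $F$ are attracted if and only if
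$$p_1<1/k .$$
If $p_1<1/k$, then for every $F$ with $s(F)<k^{-2}2^{-k}$ there exist $\lambda>0$, $C>0$ and $\rho<1$ such that
$$d_{TV}(T^nF,P_\lambda)\le C\rho^n,\qquad n\ge0 .$$
\end{theorem}

In particular, iterating any one of the ratios $W_2,\dots,W_{k-1}$ drives every density to a Pareto law. No norming is applied. The density may be unbounded, its support may be bounded or have gaps, and its tail may be arbitrarily heavy. For $p_1<1/k$ the theorem also gives a criterion valid for every $F$: convergence to a Pareto law in total variation takes place iff $s(T^nF)<k^{-2}2^{-k}$ for some $n$.

We prove Theorem \ref{main} in Sections 2 and 3. Next we find the exact rate of convergence for $p_1=0$. Finally, we study the ratio $W_1$ from \cite{Vol}, for which the limit is decided by the tail of $F$.

\section{The transformation $T$}

\subsection{An associated linear operator}

We pass to $Y=\ln X\ge0$. Let $G$ denote both its d.f. and its law, and let $\G=1-G$. We keep the letter $T$ and write $G_n=T^nG$. The law $P_\lambda$ becomes the exponential law $E_\lambda$. The symbol $\|\cdot\|$ stands for the norm in $L^\infty(0,\infty)$ or the corresponding operator norm. Inequalities between densities hold almost everywhere, and $c,C$ are positive constants which may change from line to line.

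Put $r=k-m$ and $b_m=p_m\binom km$, so that $b_1=kp_1$ and $\sum b_m\le2^k$. Let $N_m$ be the minimum of $m$ observations from $G$, and $M_r$ the maximum of $r$ further observations. The spacing $Y_{(r+1,k)}-Y_{(r,k)}$ exceeds $t\ge0$ iff some $m$ observations exceed all the others by more than $t$, and there is at most one such set of observations. Hence
\begin{equation}\label{T}
\overline{TG}(y)=\sum_m b_m\,\E\,\G^{\,m}(y/m+M_r),\qquad y\ge0 .
\end{equation}
In other words, $TG$ coincides on $(0,\infty)$ with the measure $\sum b_m\,{\rm Law}\,(m(N_m-M_r))$. By the union bound, the same measure dominates the atom of $TG$ at zero.

We introduce the positive linear operator
$$L_Gu(y)=\sum_m b_m\,\E\,\bigl(\G^{\,m-1}u\bigr)(y/m+M_r),\qquad \G^{\,0}\equiv1,$$
and write $L_n=L_{G_n}$. By \eqref{T}, $L_n\G_n=\G_{n+1}$. The next lemma shows that this operator also transports the density, up to a small error. Splitting off a bounded part of the density is a device familiar from Prokhorov's local limit theorem \cite{Pro}. Put $B=k^22^k$.

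\begin{lem}\label{split}
Let $G=g\,dy+e$, where $g\ge0$ and $e$ is a nonnegative measure of mass $\eta$. Then $TG=(L_Gg+q)\,dy+e'$, where $q\ge0$ and $e'$ is a nonnegative measure of mass at most $B\eta^2$. If $g$ is bounded, then $\|q\|\le B\eta\|g\|$.
\end{lem}

\begin{proof}
Mark each observation by the component it was drawn from. An observation from $g\,dy$ is almost surely not tied with any other. So the law of $N_m$ is the sum of $m\G^{\,m-1}g\,dy$ and a remainder of mass at most $m\eta$. Likewise, the law of $M_r$ is the sum of $rG^{r-1}g\,dy$ and a remainder of mass at most $r\eta$.

Insert these sums into the law of $m(N_m-M_r)$. The first part of $N_m$, combined with the whole law of $M_r$, gives the $m$-th term of $L_Gg$. The remainder of $N_m$ and the first part of $M_r$ give a density, which is at most $r\eta\|g\|$ if $g$ is bounded. The two remainders give a measure of mass at most $mr\eta^2$, and only this measure can charge zero. Now multiply by $b_m$ and sum.
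\end{proof}

In particular, $s(TG)\le Bs(G)^2$. Therefore $Bs(G)<1$ implies that $s(G_n)$ decreases to zero.

\subsection{The role of the condition $kp_1<1$}

From here to the end of Section 3.2 we assume that $kp_1<1$ and $Bs(G)<1$. Put
$$K=\frac{2^{k+1}}{1-kp_1},\qquad \gamma=kp_1+\frac{2^k}{K}<1,\qquad \varepsilon=\frac{1-\gamma}{8K}.$$
For $m\ge2$ and $0\le x\le1$ we have $x^{m-1}\le K^{-1}+Kx^m$, as is seen by considering $x\le1/K$ and $x>1/K$. The term $m=1$ in $L_n1$ equals $kp_1$. Consequently,
\begin{equation}\label{drift}
L_n1\le\gamma+K\G_{n+1},
\end{equation}
and by induction
\begin{equation}\label{drift2}
L_{n-1}\cdots L_j1\le\gamma^{n-j}+\frac{K}{1-\gamma}\,\G_n,\qquad j\le n .
\end{equation}

\subsection{Gaps in the support}

\begin{lem}\label{gaps}
For some $n$, the density of the absolutely continuous part of $G_n$ is bounded away from zero on the set $\{y\ge0:\G_n(y)>\varepsilon\}$.
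\end{lem}

\begin{proof}
After finitely many steps we may assume that $s(G)<\varepsilon$. Let $m$ be the largest index with $p_m>0$, and put $H_n(t)=G_n(m^nt)$. On $(0,\infty)$ the law $H_{n+1}$ dominates $b_m\,{\rm Law}\,(N_m-M_r)$, where $N_m$ and $M_r$ are built from $H_n$. Call a law \emph{positive} on a subset of $[0,\infty)$ if the density of its absolutely continuous part is locally bounded away from zero there.

Let $f$ be that density for $H_0$. It is not zero, so both $m\overline H_0^{\,m-1}f$ and $rH_0^{r-1}f$ exceed some $c>0$ on a bounded set $D$ of positive Lebesgue measure. The function $t\mapsto|D\cap(D-t)|$ is continuous and does not vanish at $0$. Hence $H_1$ is positive on some interval $[0,\delta)$.

Suppose that $H_n$ is positive on $[0,\delta)$ and that $z$ belongs to its support. Then $z$ belongs to the support of $N_m$, and the law of $M_r$ is positive on $(0,\delta)$. So $H_{n+1}$ is positive on $(z-\delta,z)\cap[0,\infty)$. Letting $z$ run through $(0,\delta)$, we see that positivity on $[0,\delta)$ persists. By induction, for every $z$ in the support of $H_1$, the law $H_{1+j}$ is positive on $(z-j\delta,z)\cap[0,\infty)$.

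All atoms of $H_1$ have mass less than $\varepsilon$. We can therefore choose $z$ in its support and $t\in[0,z)$ with $\overline H_1(t)\le\varepsilon$. If $\overline H_n(t)\le\varepsilon$, then \eqref{T} and the maximality of $m$ give
$$\overline H_{n+1}(t)\le\varepsilon(kp_1+2^k\varepsilon)\le\varepsilon .$$
Thus $\{\overline H_n>\varepsilon\}\subset[0,t]$ for all $n\ge1$, while $H_n$ is positive on $[0,z)$ for large $n$.
\end{proof}

\section{Convergence to the Pareto law}

\subsection{Two-sided bounds}

Take the law given by Lemma \ref{gaps} as the new $G_0$. Let $g_0$ be the density of its absolutely continuous part, truncated at a level so high that $\eta_0=1-\int g_0<1/B$. Then $g_0\ge c(\G_0-\varepsilon)$. Lemma \ref{split} gives decompositions $G_n=g_n\,dy+e_n$, in which $e_n$ has mass $\eta_n$ and
\begin{equation}\label{rec}
g_{n+1}=L_ng_n+q_n,\qquad 0\le q_n\le B\eta_n\|g_n\|,\qquad B\eta_n\le(B\eta_0)^{2^n}.
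\end{equation}

By \eqref{drift2}, the products $L_{n-1}\cdots L_j$ are uniformly bounded. Hence
$$\|g_n\|\le C+C\sum_{j<n}\eta_j\|g_j\| ,$$
and the discrete Gronwall inequality gives $\sup_n\|g_n\|<\infty$. So $\|q_n\|$ tends to zero faster than any geometric sequence.

We iterate \eqref{rec} and use \eqref{drift2} once more. For an upper bound we replace $g_0$ and $q_j$ by their norms. For a lower bound we drop the $q_j$ and obtain $g_n\ge c(\G_n-\varepsilon\gamma^n-\G_n/8)$. Thus, for some $0<a<A<\infty$,
\begin{equation}\label{env}
a(\G_n-\gamma^n)\le g_n\le A(\G_n+\gamma^n).
\end{equation}
For any $\mu>0$, integration by parts gives
\begin{equation}\label{ode}
\G_n(y)=e^{-\mu y}-\int_{[0,y]}e^{-\mu(y-x)}\bigl[(g_n-\mu\G_n)(x)\,dx+e_n(dx)\bigr].
\end{equation}
Taking $\mu=A$ and $\mu=a$, we get
\begin{equation}\label{env2}
e^{-Ay}-\gamma^n-\eta_n\le\G_n(y)\le e^{-ay}+\gamma^n .
\end{equation}

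\subsection{Contraction}

The following argument adapts the proof of Harris' ergodic theorem by Hairer and Mattingly \cite{HM}. Our operators depend on the unknown orbit, and $1/\G_n$ serves as a moving Lyapunov function.

Choose $R$ with $e^{-aR}<\varepsilon/2$, and put $I=[R+1,R+2]$. By \eqref{env} and \eqref{env2}, there is $n_0$ such that for $n\ge n_0$ we have $\G_{n+1}(R)\le\varepsilon$, while $G_n$, $\G_n$ and $g_n$ exceed a positive constant on $[1,R+2]$. The law of $M_r$ dominates $rG_n^{r-1}g_n\,dx$. Also $z-y/m\in[1,R+2]$ for $z\in I$ and $y\le R$. So there is $c_1>0$ such that $L_n\varphi(y)\ge c_1\int_I\varphi$ for all $\varphi\ge0$, $y\le R$ and $n\ge n_0$.

Choose $\beta>0$ so that $2K\beta\le\min(1,c_1\int_I\G_n)$ for all $n\ge n_0$. Put
$$w_n=\G_n+\beta,\qquad \nu_n(\varphi)=2K\beta\int_I\varphi\Big/\int_Iw_n .$$
Then on the whole half-line
\begin{equation}\label{minor}
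L_n\varphi\ge\nu_n(\varphi)(\G_{n+1}-\varepsilon),\qquad\varphi\ge0,
\end{equation}
because the right-hand side is nonpositive for $y>R$.

Let $|u|\le w_n$, so that $|\nu_n(u)|\le\nu_n(w_n)=2K\beta$. We apply \eqref{minor} to $\varphi=w_n\pm u$ and then use \eqref{drift}:
\begin{align*}
|L_nu-\nu_n(u)\G_{n+1}|&\le L_nw_n-2K\beta\,\G_{n+1}+4K\beta\varepsilon\\
&\le(1-K\beta)\G_{n+1}+(\gamma+4K\varepsilon)\beta\le\rho_0w_{n+1},
\end{align*}
where $\rho_0=\max\{1-K\beta,(1+\gamma)/2\}<1$.

Suppose that $|g_n-\lambda_n\G_n|\le d_nw_n$ for some numbers $\lambda_n,d_n$. Such numbers exist for $n=n_0$. By the last estimate and \eqref{rec}, the same inequality holds at step $n+1$ with
$$|\lambda_{n+1}-\lambda_n|\le d_n,\qquad d_{n+1}=\rho_0d_n+\|q_n\|/\beta .$$
Hence $d_n=O(\rho_0^n)$, the numbers $\lambda_n$ converge to some $\lambda$, and
\begin{equation}\label{conv}
\|g_n-\lambda\G_n\|=O(\rho_0^n).
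\end{equation}
By \eqref{env} and \eqref{env2}, $a\le\lambda\le A$. Formula \eqref{ode} with $\mu=\lambda$ now gives $\|\G_n-e^{-\lambda y}\|=O(\rho_0^n)$, and so $\|g_n-\lambda e^{-\lambda y}\|=O(\rho_0^n)$. Finally,
$$d_{TV}(G_n,E_\lambda)\le\int_0^\infty(\lambda e^{-\lambda y}-g_n)^+dy\le\int_0^\infty\min(C\rho_0^n,\lambda e^{-\lambda y})\,dy=O(\rho_0^{n/2}).$$
This proves Theorem \ref{main} for $p_1<1/k$.

\subsection{Sharpness of the threshold}

Now let $kp_1\ge1$. We show that the absolutely continuous law with
$$\G(y)=\int_0^1e^{-\theta y}d\theta$$
is not attracted. Expanding the $m$-th powers in \eqref{T}, we see by induction that $\G_n(y)=\int e^{-\theta y}\pi_n(d\theta)$, where $\pi_n$ is a probability measure on $(0,1)$. The term $m=1$ gives
\begin{equation}\label{mix}
\pi_{n+1}(d\theta)\ge\E e^{-\theta M_{k-1}}\,\pi_n(d\theta),
\end{equation}
where $M_{k-1}$ is built from $G_n$.

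Let $h_n$ be the failure rate of $G_n$. Then $-h_n'(y)$ is the variance of the law $e^{-\theta y}\pi_n(d\theta)/\G_n(y)$. This law dominates $e^{-y}\pi_n$, so $-h_n'(y)\ge e^{-y}\,{\rm Var}\,\pi_n$. By Lemma \ref{split} with $\eta=0$ and by continuity,
\begin{align*}
h_n(0)-h_{n+1}(0)&=L_n\bigl((h_n(0)-h_n)\G_n\bigr)(0)\\
&\ge e^{-1}\,{\rm Var}\,\pi_n\cdot\E\bigl[\G_n(M_{k-1});M_{k-1}\ge1\bigr].
\end{align*}

Suppose that $G_n\to E_\lambda$. Then the last expectation has a positive limit, and hence $\sum{\rm Var}\,\pi_n<\infty$. Moreover, $\pi_n$ converges to the unit mass at $\lambda$. By Chebyshev's inequality the numbers $\sigma_n=\pi_n((0,\lambda/2])$ are summable. Bounding a maximum by a sum, we get
$$\E e^{-\theta M_{k-1}}\ge\Bigl(\int\frac{\theta'}{\theta'+\theta}\,\pi_n(d\theta')\Bigr)^{k-1}\ge\bigl((1-\sigma_n)e^{-2\theta/\lambda}\bigr)^{k-1}.$$
For each fixed $n$ the left-hand side is also bounded away from zero on $(0,1)$. Therefore \eqref{mix} yields $\pi_n(d\theta)\ge ce^{-Cn\theta}d\theta$ on $(0,1)$. It follows that $\sigma_n\ge c/n$, which contradicts summability. The proof of Theorem \ref{main} is complete.

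\begin{rem}\rm
In Theorem \ref{main}, continuity of $F$ would not suffice. Let $p_m=1$ for some $m\ge2$, and let $Y=\sum_i\zeta_im^{-3^i}$ with independent fair bits $\zeta_i$. For $n=3^i$, the variable $Y$ is within $2m^{-3n}$ of $m^{-n}\mathbb Z$. Each round multiplies the span of the lattice by $m$, and the distance to it by at most $2m$. So $G_n$ is concentrated within $2(2/m^2)^n$ of $\mathbb Z$, and there is no exponential limit.
\end{rem}

\subsection{A consequence for testing}

Since $T$ commutes with the maps $X\to X^c$, the identity $T^jF(x)=F(x^c)$ implies $T^{nj}F(x)=F(x^{c^n})$. Theorem \ref{main} therefore gives the following statement.

\begin{cor}
Let $p_1<1/k$ and let $F$ be absolutely continuous. If $T^jF(x)\equiv F(x^c)$ for some $j\ge1$ and $c>0$, then $c=1$ and $F\in\cal P$.
\end{cor}

Consider, as in \cite{Vol}, the Kolmogorov distance between the $U$-empirical estimate of $TF$ and the empirical d.f. Its null law does not depend on $\lambda$. By the Glivenko--Cantelli theorem for $U$-empirical d.f.'s \cite{HJS}, it tends almost surely to $\sup|TF-F|$. So for any weights with $p_1<1/k$ this test is consistent against all absolutely continuous alternatives.

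\section{Exact rate of convergence}

In this section $p_1=0$ and $Bs(G)<1$. We rescale $Y$ so that $\lambda=1$, and put
$$\vartheta=\sum_m\frac{p_m}{m},\qquad z=\frac1{1-\vartheta}\sum_mp_m\sum_{i=m+1}^k\frac1i .$$

\subsection{The limiting operator}

Let $L=L_{E_1}$. For $u=e^{-y}v$ we have $Lu=e^{-y}Sv$, where
$$Sv(y)=\sum_mp_m\int_0^\infty v(y/m+x)\,\varphi_m(x)\,dx,\qquad \varphi_m(x)=r\binom km e^{-(m+1)x}(1-e^{-x})^{r-1}.$$
Here $\varphi_m$ is the density of the $r$-th order statistic of $k$ standard exponential variables.

Take i.i.d. pairs $(m_i,\xi_i)$ such that $\P(m_i=m)=p_m$ and, given $m_i$, the variable $\xi_i$ has density $\varphi_{m_i}$. Put
$$\alpha_j=(m_1\cdots m_j)^{-1},\qquad Z_j=\sum_{i\le j}\alpha_{i-1}\xi_i,\qquad Z=\lim_jZ_j ,$$
with $\alpha_0=1$. Then $S^jv(y)=\E v(Z_j+\alpha_jy)$. Also $Z=Z_j+\alpha_jZ'$, where $Z'$ is a copy of $Z$ independent of $(Z_j,\alpha_j)$. We have
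$$\E Z=z,\qquad \alpha_j\le2^{-j},\qquad \E\alpha_j=\vartheta^j,\qquad \E\alpha_j^2\le(\vartheta/2)^j .$$
Since $m\ge2$, both $\varphi_m$ and $|\varphi_m'|$ are at most $Ce^{-3x}$. By Jensen's inequality applied to each $\xi_i$, the conditional expectation of $e^{2Z}$ given all the $m_i$ is bounded by a constant.

First let $v\in C^2$ with $|v|,|v'|,|v''|\le e^y$. For $j\ge1$, Taylor's formula at the point $Z_j$ gives
$$v(Z_j+\alpha_jy)-v(Z)=\alpha_j(y-Z')v'(Z_j)+O\bigl(\alpha_j^2e^Z(y^2e^{y/2}+Z'^2)\bigr).$$
Let $\E^*$ refer to the weights $p_m/(m\vartheta)$ in place of $p_m$. Then
$$\E\,\alpha_jv'(Z_j)=\vartheta^j\,\E^*v'(Z_j)=\vartheta^j\bigl(\E^*v'(Z)+O(2^{-j})\bigr).$$
Taking expectations in Taylor's formula, first conditionally on the $m_i$, we obtain
$$S^jv(y)=\E v(Z)+\vartheta^j(y-z)\,\E^*v'(Z)+O\bigl((\vartheta/2)^je^y\bigr).$$

Now let $v$ be merely measurable, with $|v|\le e^y$. Write each integral in $Sv$ as $\int_{y/m}^\infty v(x)\varphi_m(x-y/m)\,dx$. We see that every application of $S$ adds one weak derivative, bounded by $Ce^y$. So the above expansion applies to a constant multiple of $S^3v$. Consequently, on $L^\infty$,
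\begin{equation}\label{spec}
L^j=U_0+\vartheta^jU_1+R_j,\qquad \|R_j\|\le C(\vartheta/2)^j,\qquad j\ge0 .
\end{equation}
Here $U_0$ is a bounded operator and $U_1u=\ell(u)(y-z)e^{-y}$ for a bounded functional $\ell$. For $u=e^{-y}v$ with $v$ smooth as above, $\ell(u)=\E^*v'(Z)$.

\subsection{The correction term}

Put $u_n=g_n-\G_n$. By \eqref{rec},
$$u_{n+1}=Lu_n+\omega_n,\qquad \omega_n=(L_n-L)u_n+q_n .$$
From the definition of $L_G$ and Theorem \ref{main}, $\|L_n-L\|\le Cd_{TV}(G_n,E_1)=O(\rho^n)$. By \eqref{conv}, $\|u_n\|=O(s^n)$ for some $s<1$, and then $\|\omega_n\|=O((\rho s)^n)$.

We insert \eqref{spec} into $u_n=L^nu_0+\sum_{i<n}L^{n-1-i}\omega_i$. Letting $n\to\infty$ shows that $U_0(u_0+\sum_i\omega_i)=0$. Therefore
$$u_n=\vartheta^nU_1\Bigl(u_0+\sum_{i<n}\vartheta^{-1-i}\omega_i\Bigr)-U_0\sum_{i\ge n}\omega_i+R_nu_0+\sum_{i<n}R_{n-1-i}\,\omega_i .$$
If $\rho s\ge\vartheta$, this gives $\|u_n\|=O(n(\rho s)^n)$, so we may replace $s$ by $s\sqrt\rho$. After finitely many replacements $\rho s<\vartheta$. Then, for some $\tau<\vartheta$,
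$$\|u_n-\kappa\vartheta^n(y-z)e^{-y}\|=O(\tau^n),\qquad \kappa=\ell\Bigl(u_0+\sum_{i\ge0}\vartheta^{-1-i}\omega_i\Bigr).$$

Let us check that $\kappa$ is not always zero. Take the Makeham law with failure rate $1+\delta(1-e^{-y})$, $0<\delta\le1$, and let $g_0$ be its whole density. Then $q_n=0$, and positivity of $L_n$ gives $\G_n\le g_n\le(1+\delta)\G_n$ for all $n$. Hence Section 3.2 applies with $n_0=0$, $d_0=\delta$ and constants independent of $\delta$, and $\lambda\in[1,1+\delta]$.

After rescaling, all the above bounds for $u_n$ carry the factor $\delta$, and the bound for $L_n-L$ carries the factor $\delta^{1/2}$. So $\kappa=\ell(u_0)+O(\delta^{3/2})$. The rescaled failure rate $h$ satisfies $|h-1|\le\delta$ and $h'\ge\delta e^{-y}/4$. For $v=e^yu_0$ we have $v'=(h'-(h-1)^2)e^y\G$. Thus $\ell(u_0)\ge c\delta-C\delta^2$, and $\kappa>0$ for small $\delta$.

It remains to substitute the expansion of $u_n$ into \eqref{ode} with $\mu=1$. The shift of the index made in Section 3.1 only multiplies $\kappa$ by a constant. We arrive at the following result.

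\begin{theorem}\label{rate}
Let $p_1=0$ and $s(F)<k^{-2}2^{-k}$. There exist $\lambda>0$, $\kappa\in\mathbb R$ and $0<\tau<\vartheta$ such that, uniformly in $x\ge1$,
$$1-T^nF(x)=x^{-\lambda}\Bigl[1-\kappa\vartheta^n\Bigl(\frac{\lambda^2\ln^2x}{2}-z\lambda\ln x\Bigr)\Bigr]+O(\tau^n).$$
There are absolutely continuous $F$ for which $\kappa\ne0$.
\end{theorem}

For a single ratio $W_m$ with $m\ge2$, the rate is $m^{-n}$. The term linear in $\ln x$ only adjusts $\lambda$. The quadratic term is the direction of the linear failure rate alternative, which is standard in efficiency calculations \cite{Nik}. So whenever $\kappa\neq0$, the orbit approaches $\cal P$ along this one direction, whatever the initial law.

\section{The ratio of the two largest order statistics}

We turn to the transformation of \cite{Vol}. Inequality \eqref{drift} is no longer available, and a different method is needed.

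\begin{theorem}\label{top}
Let $p_1=1$ and $\lambda>0$, and let $F$ be continuous. Then $T^nF\to P_\lambda$ weakly if and only if
$$\lim_{x\to\infty}\frac{\ln(1-F(x))}{\ln x}=-\lambda .$$
\end{theorem}

We take $\lambda=1$, so that the condition reads $\ln\G(y)\sim-y$. The proof combines conditioning on a large deviation, cf. \cite{Csi}, with an exchange of variables. Exchangeability was used for the fixed-point equation itself in \cite{ARS}.

\subsection{Preliminary estimates}

For $k=2$ the next bound belongs to the circle of inequalities in \cite{AY}.

\begin{lem}\label{doub}
If $G$ is continuous and $H=TG$, then $H(t+\delta)-H(t)\le4k^2H(\delta)$ for all $t\ge0$ and $\delta>0$.
\end{lem}

\begin{proof}
Let $I_i=[i\delta,(i+1)\delta)$ and $x_i=\P(Y\in I_i)\,G((i+1)\delta)^{(k-2)/2}$. Consider the events that $Y_1,Y_2\in I_i$ and all other observations are below $(i+1)\delta$. They are disjoint, and on each of them the top spacing is below $\delta$. Hence $H(\delta)\ge\sum x_i^2$.

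If the spacing lies in $I_l$ and the second largest observation lies in $I_i$, then the largest lies in $I_{i+l}\cup I_{i+l+1}$. So the spacing lies in $I_l$ with probability at most
$$k^2\sum_ix_i(x_{i+l}+x_{i+l+1})\le2k^2\sum_ix_i^2 .$$
An interval of length $\delta$ meets at most two of the $I_l$.
\end{proof}

By \eqref{T}, $kG(x)^{k-1}\G(y+x)\le\overline{TG}(y)\le k\G(y)$ for any $x\ge0$. So the tail condition holds for $G$ and $TG$ simultaneously. Replacing $G$ by $TG$, we may assume that every $G_n$, $n\ge0$, satisfies the bound of Lemma \ref{doub}. All $G_n$ are continuous, and
\begin{equation}\label{dbl}
G_n(ix)\le4k^2i\,G_n(x),\qquad x>0,\quad i=1,2,\dots
\end{equation}
In particular, $G_n(x)>0$ for $x>0$.

Let $Y,V_0,V_1,\dots$ be independent, where $V_j$ has the d.f. $\mu_j=G_j^{k-1}$. Put $S_n=V_0+\dots+V_{n-1}$. Iterating \eqref{T}, we get
\begin{equation}\label{over}
\G_n(t)=k^n\,\P(Y>S_n+t),\qquad t\ge0 .
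\end{equation}
Thus $\P(Y>S_n)=k^{-n}$, and $G_n$ is the law of the overshoot $O=Y-S_n$ under $Q_n=\P(\,\cdot\mid Y>S_n)$.

Put $W=Y-S_n+V_0$. For $n\ge1$ and $t>0$ we have $k^n\E\mu_0(W)=1$ and
$$G_n(t+\delta)-G_n(t)=k^n\,\E\,[\mu_0(W-t)-\mu_0(W-t-\delta)].$$
The bracket vanishes for $W\le t$. Otherwise, by Lemma \ref{doub}, it is at most $CG_0(W)^{k-2}G_0(\delta)\le C\mu_0(W)G_0(\delta)/G_0(t)$. This gives the equicontinuity bound
\begin{equation}\label{equi}
G_n(t+\delta)-G_n(t)\le CG_0(\delta)/G_0(t).
\end{equation}

Under $\widetilde\P$, let the $V_j$ be independent with the tilted laws $\tilde\mu_j(dx)=e^{-x}\mu_j(dx)/\E e^{-V_j}$. We have $\E e^{-V_j}\ge\mu_j(1)/e$. By \eqref{dbl}, $\E V_je^{-V_j}\le\sum_{i\ge1} ie^{1-i}\mu_j(i)\le C\mu_j(1)$. Hence $\widetilde\E S_n\le Cn$.

\subsection{Sufficiency}

Assume that $\ln\G(y)\sim-y$. The law of $(V_j)_{j<n}$ under $Q_n$ has density $c_n\G(S_n)e^{S_n}$ with respect to $\widetilde\P$, where $c_n=k^n\E e^{-S_n}$. For a large constant $D$ we have $\widetilde\P(S_n\le Dn)\ge1/2$ and $Q_n(S_n>Dn)\le k^n\G(Dn)\to0$. On $\{S_n\le Dn\}$ the factor $\G(S_n)e^{S_n}$ is uniformly $e^{o(n)}$. It follows that $c_n=e^{o(n)}$ and, uniformly over events $\cal A$ determined by the $V_j$,
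\begin{equation}\label{gibbs}
Q_n({\cal A})\le e^{o(n)}\,\widetilde\P({\cal A})+o(1).
\end{equation}

Let $J_n$ be the set of $1\le j<n$ with $\E e^{-V_j}\ge k^{-3}$. Since $c_n=e^{o(n)}$, we have $|J_n|\ge n/2$ for large $n$. Put $\epsilon=k^{-3}/4$ and $b=-\ln(2\epsilon)$. Then $\mu_j(b)\ge2\epsilon$ for $j\in J_n$.

Under both $Q_n$ and $\widetilde\P$, adjoin variables $V_j'$ with laws $\tilde\mu_j$, independent of each other and of everything else. Inequality \eqref{gibbs} extends to events involving them. Put $\Delta_j=V_j'-V_j$. For $t\ge0$ and any interval $I\subset(0,\infty)$ we claim that
\begin{equation}\label{swap}
Q_n(O>t+\Delta_j,\ \Delta_j\in I)=\E_{Q_n}\bigl[e^{\Delta_j};\ O>t,\ -\Delta_j\in I\bigr].
\end{equation}
Indeed, with $W=Y-S_n+V_j$, the left-hand side equals
$$\frac{k^n}{\E e^{-V_j}}\iint\P(W-x'>t)\,{\bf 1}\{x'-x\in I\}\,e^{-x'}\mu_j(dx)\mu_j(dx').$$
Interchanging $x$ and $x'$ gives the right-hand side.

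Let $\widehat\Pi_n$ be the empirical law of $(\Delta_j)_{j\in J_n}$, and let $\Pi_n$ be its mean under $\widetilde\P$. The law $\Pi_n$ is symmetric and continuous. Hoeffding's inequality at finitely many quantiles of $\Pi_n$ shows that the Kolmogorov distance between $\widehat\Pi_n$ and $\Pi_n$ exceeds any fixed positive number with exponentially small $\widetilde\P$-probability. By \eqref{gibbs}, the $Q_n$-mean of this distance tends to zero.

We average \eqref{swap} over $J_n$. As functions of $\Delta_j$, both integrands have total variation at most 2. So we may replace $\widehat\Pi_n$ by $\Pi_n$ with an error $o(1)$. Thus, uniformly in $t$ and $I$,
\begin{equation}\label{cauchy}
\int_I\bigl(\G_n(t+x)-e^{-x}\G_n(t)\bigr)\,\Pi_n(dx)\to0 .
\end{equation}

By \eqref{equi}, every subsequence contains a further one along which $\G_n\to u$ locally uniformly on $(0,\infty)$ and $\Pi_n\to\Pi$ vaguely on $(0,\infty)$. Since $\tilde\mu_j\le k^3\mu_j$ as measures for $j\in J_n$, the same bound shows that $\Pi$ has no atoms.

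\emph{If $\Pi\ne0$, then $u(t)=e^{-t}$.} To see this, put $u(0)=1$ and $v(t)=e^tu(t)$. By \eqref{cauchy}, $v(t+x)=v(t)$ for all $t\ge0$ and all $x$ in the support of $\Pi$. Positive differences of such $x$ are also periods. They can be arbitrarily small, because $\Pi$ has no atoms. Being continuous on $(0,\infty)$, the function $v$ is constant there, and the constant is $v(x)=v(0)=1$.

It remains to exclude $\Pi=0$. Choose $t_j>0$ with $\mu_j(t_j)=\epsilon$. For $j\in J_n$, consider the event $\{t_j<V_j'\le b,\ V_j\le t_j/2\}$. By \eqref{dbl}, its $\widetilde\P$-probability is at least $e^{-2b}\epsilon\,\mu_j(t_j/2)\ge c$. Hence
\begin{equation}\label{mass}
\Pi_n\bigl((\tfrac12\min\nolimits_{j<n}t_j,\ b]\bigr)\ge c .
\end{equation}

Suppose that $\inf t_j=0$. Take a subsequence along which $t_n=\min_{j\le n}t_j\to0$ and the limits $u,\Pi$ exist. Since $G_n(t_n)=\epsilon^{1/(k-1)}$, the limit $u$ is not $e^{-t}$, so $\Pi=0$. Now \eqref{mass} and \eqref{cauchy}, with $t=0$ and $I=(t_n/2,b]$, give
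$$c\,G_n(t_n/2)\le\int_IG_n(x)\,\Pi_n(dx)=\int_I(1-e^{-x})\,\Pi_n(dx)+o(1)\to0 .$$
This contradicts \eqref{dbl}. Therefore $\inf t_j>0$. By \eqref{mass}, every limit $\Pi$ is nonzero, and so $G_n\to E_1$.

\subsection{Necessity}

Let $G_n\to E_1$. Then $V_n$ converges in law to the maximum of $k-1$ standard exponential variables. So, for $\theta>0$,
$$-n^{-1}\ln\E e^{-\theta S_n}\to\psi(\theta)=\sum_{i=1}^{k-1}\ln(1+\theta/i),\qquad\psi(1)=\ln k .$$
Put $x_0=\psi'(1)>0$. By Chernoff's inequality, $S_n/n\to x_0$ in $\widetilde\P$-probability. Undoing the tilt, we get for any $\delta>0$
$$\P\bigl(S_n\le n(x_0+\delta)\bigr)\ge k^{-n}e^{n(x_0-\delta)+o(n)} .$$
By \eqref{over}, $\E\G(S_n)=k^{-n}$. Hence $\G(n(x_0+\delta))\le e^{-n(x_0-\delta)+o(n)}$, and by monotonicity $\G(y)\le e^{-y+o(y)}$.

For the opposite bound fix $0<x<x_0$. If $\theta>1$ is close enough to 1, then
$$\E[\G(S_n);S_n\le nx]\le e^{n((\theta-1)x-\psi(\theta))+o(n)}=o(k^{-n}).$$
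Let $s,\delta\in(0,1)$. On $\{S_n>nx\}$ we have $\G(S_n)\le C\,\G(nx)^se^{-(1-s)(1-\delta)S_n}$. So, for large $n$,
$$k^{-n}/2\le\G(nx)^s\,e^{-n\psi((1-s)(1-\delta))+o(n)} .$$
Take logarithms and let $n\to\infty$, then $\delta\to0$, then $s\to0$. We obtain $\liminf n^{-1}\ln\G(nx)\ge-x_0$. Letting $x\uparrow x_0$ gives $\G(y)\ge e^{-y+o(y)}$. Theorem \ref{top} is proved.

\section{Conclusion}

We have obtained limit theorems for the characterizations of the Pareto law by ratios of consecutive order statistics. Table \ref{tab} compares the cases.

\begin{table}[h]\centering
\caption{Attraction to the Pareto family}\label{tab}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Weight of the top ratio & Attracted densities & Rate\\
\hline
$p_1=0$ & all & $(\sum p_m/m)^n$\\
$0<p_1<1/k$ & all & geometric\\
$1/k\le p_1<1$ & not all & not studied\\
$p_1=1$ & $1-F(x)=x^{-\lambda+o(1)}$, $\lambda>0$ & not studied\\
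\hline
\end{tabular}
\end{table}

The attracted densities are thus determined for every single ratio $W_m$ and every $k$, and the threshold $1/k$ for universal attraction is exact. We have not determined which laws are attracted when $1/k\le p_1<1$, and we have no closed formula for the limiting index $\lambda$ in Theorem \ref{main}.

\end{document}
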